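\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\bm{A}} \newcommand{\ba}{\bm{a}} \newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}} \newcommand{\be}{\bm{e}} \newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}} \newcommand{\bK}{\bm{K}} \newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}} \newcommand{\bQ}{\bm{Q}} \newcommand{\bR}{\bm{R}}
\newcommand{\bs}{\bm{s}} \newcommand{\bT}{\bm{T}} \newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}} \newcommand{\bV}{\bm{V}} \newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}} \newcommand{\by}{\bm{y}} \newcommand{\bz}{\bm{z}}
\newcommand{\bSigma}{\bm{\Sigma}} \newcommand{\bGamma}{\bm{\Gamma}}
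\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\cB}{\mathcal{B}} \newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}} \newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}} \newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{{\mathsf{T}}} \newcommand{\sF}{{\mathsf{F}}}
\newcommand{\rE}{\mathrm{E}} \newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}

\title{The Exact Lifespan of a Secret Block Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the private communication protocol of Ferreira Da Costa, Li, and Mitra, a secret partition of $n$ coordinates into $r$ blocks of length $d$ is reused to send block-sparse messages over an $m\times n$ linear channel. Each block is active with probability $p$. At a fixed noise level, the known guarantee for an eavesdropper to recover the partition asks for at least order $d(n/m)^4p^{-2}\log^2 n$ transmissions. It is shown that, over a Gaussian channel and under mild conditions on the block length, the true number is of order $p^{-1}\log n$. An explicit threshold is given, below which every estimator fails with probability tending to one. The threshold is sharp, including its constant, when the redundancy $m/(np)$ diverges, as the protocol prescribes, and also when $r$ is at most a small power of $n$. With diverging redundancy and $r\le n^{1/2-\rho}$ for a fixed $\rho>0$, a polynomial-time attack reaches the threshold. For deterministic coherent channels, the factor $d$ is removed from the known guarantee.
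\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} structural prior can turn an underdetermined linear system into a solvable one, so a prior known only to the legitimate receiver can serve as a key. Ferreira Da Costa and Mitra~\cite{conf}, and then Ferreira Da Costa, Li, and Mitra~\cite{source}, built a physical layer protocol on this principle. Its key is a partition of the channel inputs into blocks, which are switched on and off as units. Keys are costly to exchange, and the value of the protocol depends on how often one can be reused.

The main result of~\cite{source} on this question is its Proposition~9, which bounds the number of channel outputs after which spectral clustering of fourth-order moments reveals the key. The bound grows linearly with the block length. It is complemented by a numerical comparison with an error exponent, but no converse is proved. We are not aware of a later improvement.

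The closest results elsewhere concern different models. Ramesh, Murthy, and Tyagi~\cite{rmt} recover disjoint supports from $\widetilde O((n/m)^4)$ samples, up to a prescribed fraction of errors, when one block is active per sample, $m<d$, and the matrix is redrawn for every sample. Covariance-based activity detection~\cite{fengler} uses a fixed matrix, but all samples share one support. In database alignment~\cite{cmk} and bee identification~\cite{ttv}, a known list of words is matched with independent noisy copies of them. We will see that the eavesdropper faces a matching problem of this kind, except that the list is unknown and the channel mixes the copies together.

\subsection{Key Reuse Model}

We keep the model of~\cite{source}. Let $n=rd$. The transmitter (Alice) draws $\cB:[n]\to[r]$ uniformly among the \emph{balanced} maps, those that take each value $d$ times, and shares it with the receiver (Bob). Block $q$ is active at time $\ell$ if $s_{q,\ell}=1$, where the $s_{q,\ell}$ are i.i.d.\ Bernoulli variables with parameter $p\le\frac12$. The message $\bm{x}_\ell$ has independent standard Gaussian entries on the active blocks and vanishes elsewhere. The eavesdropper (Eve) observes the snapshots
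\begin{equation}
\by_\ell=\bA\bm{x}_\ell+\bm{w}_\ell,\qquad \bm{w}_\ell\sim\cN(\bm 0,\sigma^2\bI_m),\qquad \ell\in[L].
\end{equation}
The matrix $\bA\in\mathbb{R}^{m\times n}$, with $m<n$, is the same for all snapshots. Eve knows $\bA$, $p$, $d$, and $\sigma$. She \emph{recovers} $\cB$ if she outputs its partition exactly.

The redundancy is $\beta=m/(np)$, and the private regime of~\cite[Corollary~3]{source} has $\beta\to\infty$. For a fixed $\sigma>0$ and bounded coherence parameters, the condition of~\cite[Proposition~9]{source} requires at least
\begin{equation}\label{eq:old}
L\gtrsim d\left(\frac nm\right)^4\frac{\log^2 n}{p^2}.
\end{equation}

\subsection{Contributions and Paper Organization}

Section~\ref{sec:lifespan} determines the lifespan of the key over a Gaussian channel. Theorem~\ref{thm:main} replaces~\eqref{eq:old} by an explicit quantity $L^\star\asymp p^{-1}\log n$ and proves a converse for all estimators. The two bounds agree up to a constant factor throughout our regime. They agree up to a factor $1+o(1)$ if $\beta\to\infty$ or if $r$ is at most a small power of $n$.

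Section~\ref{sec:attack} is devoted to efficient attacks. We average products of snapshots over the coordinates, where~\cite{source} averages products of coordinates over the snapshots. This reveals when each block was active before any block is known. Theorem~\ref{thm:poly} shows that the resulting algorithm attains $L^\star$ if $\beta\to\infty$ and $r\le n^{1/2-\rho}$. Corollary~\ref{cor:noiseless} treats vanishing noise, and Proposition~\ref{prop:coherent} improves~\eqref{eq:old} for the deterministic channels of~\cite{source}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

Several ingredients come from earlier work. Bounding cycles by traces, decoding by optimal assignment, and applying the second moment method to transpositions follow~\cite{cmk}. The role of typical random codes~\cite{bf} in joint decoding appears in~\cite{ttv}, and the fractional moment in Lemma~\ref{lem:sep} is Gallager's expurgation device~\cite{gallager}. Isolating a word by a few of its entries is a standard tool in population recovery~\cite{wy}.

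\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $h(\cdot,\cdot)$ for the Hamming distance between binary words or matrices. The spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\sF$. The columns of $\bA$ are $\ba_i$. As in~\cite{source}, $\bM=\bA^\sT\bA$, $\bP=\bM\odot\bM$, $\bz_\ell=(\bA^\sT\by_\ell)\odot(\bA^\sT\by_\ell)$, and $\bB(i,j)=\one\{\cB(i)=\cB(j)\}$. Logarithms are natural. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the parameters that are held fixed.

\section{Lifespan of the Block Structure}\label{sec:lifespan}

\subsection{The Threshold}

\begin{definition}[Gaussian regime]\label{def:regime}
The parameters are in the Gaussian regime if $\bA$ has i.i.d.\ $\cN(0,1/m)$ entries, $\frac1n\le p\le\frac12$, and, as $n\to\infty$,
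\begin{equation}\label{eq:regime}
\beta^{-1}\to\alpha\in[0,\infty),\qquad d\ge\log^2n,\qquad d\log\left(p^{-1}\log n\right)=o(m).
\end{equation}
\end{definition}

The last condition is within a logarithmic factor of the condition $d\le m$, without which Bob cannot decode even one block. It implies $r\to\infty$. We also have $\log^3n=o(m)$: this follows from $pn=O(m)$ if $p\ge n^{-1/2}$, and from the last two conditions otherwise. Unless stated otherwise, we work in this regime with a fixed $\sigma>0$.

Let $\gamma$ be the positive solution of
\begin{equation}\label{eq:gamma}
\frac1\gamma=\sigma^2+\frac{\alpha}{1+\gamma}.
\end{equation}
It is the limiting signal-to-interference ratio of the linear MMSE receiver at load $\alpha$~\cite{th}. The Bhattacharyya distance between two densities $f,f'$ is $-\log\int\sqrt{ff'}$. Between $\cN(0,1)$ and $\cN(0,1+g)$ it equals
\begin{equation}
b(g)=\frac12\log\frac{2+g}{2\sqrt{1+g}},
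\end{equation}
which increases with $g>0$. For $a>0$, define
\begin{equation}\label{eq:L}
\cL(a)=\min_{0<\theta\le1}\frac{2\log(rd^\theta)}{\Lambda(2\theta a)},\qquad
\Lambda(t)=-\log\left(1-2p(1-p)(1-e^{-t})\right).
\end{equation}
The threshold is $L^\star=\cL(b^\star)$, where $b^\star=b(\gamma)$.

\begin{theorem}[Lifespan of the key]\label{thm:main}
There are constants $c_0,C_0>0$, depending only on $\sigma$ and $\alpha$, such that the following holds in the Gaussian regime for every fixed $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $L\le(1-\epsilon)L^\star$, every estimator recovers $\cB$ with probability tending to zero.
\item If $L\ge C_0L^\star$, some estimator recovers $\cB$ w.h.p.
\item If $L\ge(1+\epsilon)L^\star$, and either $\beta\to\infty$ or $r\le n^{c_0}$, some estimator recovers $\cB$ w.h.p.
\end{enumerate}
\end{theorem}

The function $\Lambda$ is increasing and concave, and $1-e^{-t}\le\Lambda(t)/(2p(1-p))\le t$. Since $n^\theta\le rd^\theta$, it follows that
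\begin{equation}\label{eq:Lbounds}
\frac{\log n}{2p(1-p)a}\le\cL(a)\le\frac{\log n}{p(1-p)(1-e^{-2a})},
\qquad \cL(a)\le\frac{a'}{a}\cL(a')\quad\text{for }a\le a'.
\end{equation}
Thus $L^\star\asymp p^{-1}\log n$. If $r=n^{o(1)}$, letting $\theta$ tend slowly to zero in~\eqref{eq:L} gives
\begin{equation}
L^\star=(1+o(1))\,\frac{\log n}{p(1-p)\log\frac{2+\gamma}{2\sqrt{1+\gamma}}}.
\end{equation}
For instance, the choice $r\asymp\log^2n$, $p=1/\log n$, $\beta\asymp\sqrt{\log\log n}$ satisfies both~\eqref{eq:regime} and the conditions of~\cite[Corollary~3]{source}. Condition~\eqref{eq:old} then asks for more than $n$ snapshots, whereas $L^\star\asymp\log^2n$.

Part 1) is proved in Appendix~\ref{app:converse}. The rest of this section proves parts 2) and 3). Eve may discard snapshots, so in the Gaussian regime we always take $L=O(p^{-1}\log n)$. In particular, $L\le n^2$ for large $n$.

\subsection{Structure of the Snapshots}

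We call $\bs_q=(s_{q,\ell})_{\ell\in[L]}$ the \emph{signature} of block $q$, and we write $\cS$ for the family of the $r$ signatures. Let $\bT\in\{0,1\}^{n\times L}$ have $i$th row $\bs_{\cB(i)}$. Its entries are $t_{i,\ell}$, its columns are $\bt_\ell$, and $U_\ell$ is the support of $\bt_\ell$. For $U\subset[n]$, set
\[
\bSigma(U)=\sigma^2\bI_m+\sum_{i\in U}\ba_i\ba_i^\sT .
\]
Given $(\bA,\bT)$, the snapshots are independent, and $\by_\ell\sim\cN(\bm0,\bSigma_\ell)$ with $\bSigma_\ell=\bSigma(U_\ell)$. The vectors $\bA^\sT\bSigma_\ell^{-1}\by_\ell$ and $\bA^\sT\by_\ell$ have covariances
\[
\bGamma_\ell=\bA^\sT\bSigma_\ell^{-1}\bA\qquad\text{and}\qquad\bR_\ell=\bA^\sT\bSigma_\ell\bA .
\]
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Typical channel]\label{lem:typical}
There are a deterministic sequence $\eta_n\to0$ and a constant $C=C(\sigma,\alpha)$ such that w.h.p., for all $\ell$ and all $i\ne j$,
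\begin{subequations}
\begin{gather}
\big||U_\ell|-pn\big|\le\eta_nm,\qquad\norm{\bSigma_\ell}_2\le C,\qquad\left|\tfrac1m\tr\bSigma_\ell^{-1}-\gamma\right|\le\eta_n,\label{eq:typ1}\\
\left|\bGamma_\ell(i,i)-\frac{\gamma}{1+\gamma t_{i,\ell}}\right|\le\eta_n,\qquad
\left|\bR_\ell(i,i)-(\sigma^2+\alpha+t_{i,\ell})\right|\le\eta_n,\label{eq:typ2}\\
|\bGamma_\ell(i,j)|+|\bR_\ell(i,j)|\le C\sqrt{\log(n)/m}.\label{eq:typ3}
\end{gather}
\end{subequations}
\end{lemma}

Call $U$ \emph{admissible} if $\big||U|-pn\big|\le\eta_nm$. Let $D_\ell(U)$ be the Bhattacharyya distance between $\cN(\bm0,\bSigma_\ell)$ and $\cN(\bm0,\bSigma(U))$. The private regime of~\cite{source} has $m=o(pn\log(1/p))$, so restricted isometry of order $pn$ is not available. The distances can still be bounded uniformly.

\begin{lemma}[Distance between supports]\label{lem:dist}
Write $k=|U\triangle U_\ell|$.
\begin{enumerate}
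\item For each $a'<b^\star$ there is $\delta=\delta(a',\sigma,\alpha)>0$ such that w.h.p.\ $D_\ell(U)\ge a'k$ for all $\ell$ and all $U$ with $k\le\delta m$.
\item There is $b_0=b_0(\sigma,\alpha)\in(0,b^\star)$ such that w.h.p.\ $D_\ell(U)\ge b_0k$ for all $\ell$ and all admissible $U$.
\end{enumerate}
\end{lemma}

\subsection{Separation of the Signatures}

\begin{definition}[Separation]
Let $a,\zeta>0$. Given words $\bs_1,\dots,\bs_r\in\{0,1\}^L$, let $\bK$ be the $r\times r$ matrix with zero diagonal and $\bK(q,q')=e^{-ah(\bs_q,\bs_{q'})}$ for $q\neq q'$. The family is $(a,\zeta)$-separated if $d\norm{\bK}_\sF\le n^{-\zeta}$.
\end{definition}

Separated words are at distance at least $\log(d)/a$ from each other. In particular they are distinct, and we treat a separated family as a set.

\begin{lemma}\label{lem:sep}
If $L\ge(1+2\zeta)\cL(a)$, then $\cS$ is $(a,\zeta)$-separated with probability at least $1-r^{-2\zeta}$.
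\end{lemma}
\begin{proof}
Let $\theta$ attain the minimum in~\eqref{eq:L}. By subadditivity of $x\mapsto x^\theta$,
\[
\rE\left[\left(d^2\norm{\bK}_\sF^2\right)^\theta\right]\le r^2d^{2\theta}e^{-L\Lambda(2\theta a)}\le(rd^\theta)^{-4\zeta}.
\]
Markov's inequality bounds the failure probability by $n^{2\theta\zeta}(rd^\theta)^{-4\zeta}\le r^{-2\zeta}$.
\end{proof}

Separation controls the relabelings of the coordinates. A pair $(i,q')$ with $q'\ne\cB(i)$ is called an \emph{arc} from $\cB(i)$ to $q'$, and has weight $\bK(\cB(i),q')$. The weight of a path or cycle is the product of the weights of its arcs. A balanced map $\cB'$ is determined by its arcs $(i,\cB'(i))$. Every block has as many of them entering as leaving, so they split into simple cycles. If $\cS$ is $(a,\zeta)$-separated, the cycles of length $k\ge2$ and the paths of length $k$ have total weights at most
\begin{equation}\label{eq:cycles}
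d^k\tr\bK^k\le n^{-k\zeta}\qquad\text{and}\qquad d^k\,\one^\sT\bK^k\one\le rn^{-k\zeta},
\end{equation}
respectively.

Eve does not know $\cS$. The next lemma shows that she can search over all separated families at no cost. Let $\cO(\cS')$ be the set of $n\times L$ matrices whose rows are the words of $\cS'$, each repeated $d$ times.

\begin{lemma}[Unknown signatures]\label{lem:count}
Fix $a'>a>0$ and $\zeta>0$, and suppose that $\cS$ is $(a,\zeta)$-separated. Then, uniformly in $\cS$,
\[
\sum_{\cS'}\ \sum_{\bT'\in\cO(\cS')\setminus\{\bT\}}e^{-a'h(\bT,\bT')}=o(1),
\]
where $\cS'$ ranges over all $(a,\zeta)$-separated sets of $r$ words.
\end{lemma}
\begin{proof}
Let $Z(\cS,\cS')=\sum_{\bT'\in\cO(\cS')}e^{-ah(\bT,\bT')}$. Permuting rows shows that this sum is the same for every $\bT\in\cO(\cS)$. The kernel $e^{-ah}$ is positive semidefinite, being a tensor power of $\left(\begin{smallmatrix}1&e^{-a}\\e^{-a}&1\end{smallmatrix}\right)$. All the sets $\cO(\cS')$ have the same size. The Cauchy--Schwarz inequality for this kernel, applied to their indicator functions, therefore gives
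\begin{equation}\label{eq:CS}
Z(\cS,\cS')^2\le Z(\cS,\cS)\,Z(\cS',\cS').
\end{equation}
By the cycle decomposition and~\eqref{eq:cycles},
\[
Z(\cS,\cS)\le\prod_{\text{cycles}}(1+\text{weight})\le\exp\Big(\sum_{k\ge2}n^{-k\zeta}\Big)=1+o(1).
\]
The term $\bT'=\bT$ equals one, so $\cS'=\cS$ contributes $o(1)$. The same bound holds for $Z(\cS',\cS')$, and~\eqref{eq:CS} yields $Z(\cS,\cS')\le2$.

Now let $\cS'\ne\cS$ and $\bT'\in\cO(\cS')$. Each word of $\cS'$ fills $d$ rows, so $h(\bT,\bT')\ge d\sum_{\bs'\in\cS'\setminus\cS}h(\bs',\cS)$, where $h(\bs',\cS)$ is the distance to the nearest word of $\cS$. Hence $\cS'$ contributes at most $2\prod_{\bs'\in\cS'\setminus\cS}e^{-(a'-a)dh(\bs',\cS)}$. Given $k$ new words, there are at most $r^k$ choices of the words they replace. The total over $\cS'\neq\cS$ is thus at most $2\sum_{k\ge1}x^k$, where
\[
x=r\sum_{\bs'\notin\cS}e^{-(a'-a)dh(\bs',\cS)}\le r^2\sum_{j\ge1}\left(Le^{-(a'-a)d}\right)^j .
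\]
Since $d\ge\log^2n$ and $L\le n^2$, we have $x=o(1)$.
\end{proof}

\subsection{Reconstruction via Maximum Likelihood}

Fix $a$ and $\zeta$. A \emph{candidate} is a matrix $\bT'\in\cO(\cS')$ such that $\cS'$ is $(a,\zeta)$-separated and all the column supports $U'_\ell$ are admissible. Eve selects the candidate under which the snapshots are most likely, and groups its identical rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2) and 3)]
If $L\ge(1+2\zeta)\cL(a)$, then $\bT$ is a candidate w.h.p.\ by Lemmas~\ref{lem:typical} and~\ref{lem:sep}, and it determines the partition. On this event, the union and Bhattacharyya bounds give
\begin{equation}\label{eq:union}
\bbP(\text{error}\mid\bA,\bT)\le\sum_{\text{candidates }\bT'\ne\bT}\exp\Big(-\sum_\ell D_\ell(U'_\ell)\Big).
\end{equation}
For part 2), take $a=b_0/2$ and $\zeta=\frac12$. The sum is $o(1)$ by the second part of Lemma~\ref{lem:dist} and by Lemma~\ref{lem:count} with $a'=b_0$. By~\eqref{eq:Lbounds}, $C_0=4b^\star/b_0$ suffices.

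For part 3), choose $a<a'<b^\star$ and $\zeta>0$ with $(1+\epsilon)a/b^\star=1+2\zeta$. Then $L\ge(1+2\zeta)\cL(a)$ by~\eqref{eq:Lbounds}. Let $\delta$ be given by Lemma~\ref{lem:dist}. Call a candidate \emph{near} if $|U'_\ell\triangle U_\ell|\le\delta m$ for all $\ell$. By Lemmas~\ref{lem:dist} and~\ref{lem:count}, the near candidates contribute $o(1)$ to~\eqref{eq:union}. If $\beta\to\infty$, admissible sets have size $o(m)$, so all candidates are near and we are done.

It remains to treat $\alpha>0$ and $r\le n^{c_0}$. A candidate that is not near has $h(\bT,\bT')>\delta m$, so its term is at most $e^{-b_0\delta m/2}e^{-b_0h(\bT,\bT')/2}$. Each row of $\bT$ is at distance less than $\log(d)/(2b^\star)$ from at most one word of a separated $\cS'$. There are at most $2^{rL}$ sets $\cS'$. Summing over the rows separately, these candidates contribute at most
\[
e^{-b_0\delta m/2}\,2^{rL}\left(1+rd^{-b_0/(4b^\star)}\right)^n
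\le\exp\left(-\tfrac12b_0\delta m+rL+r^2d^{1-b_0/(4b^\star)}\right).
\]
Here $p\asymp m/n\ge1/r$, so $rL=O(r^2\log n)$. If $c_0$ is small enough in terms of $b_0/b^\star$, both positive terms in the exponent are $o(d)=o(m)$. The bound then tends to zero.
\end{proof}

\section{Eavesdropping via Cross-Snapshot Moments}\label{sec:attack}

\subsection{Structure of the Conditional Moments}

The estimator above is an exhaustive search. To obtain an efficient one, we first compute $\cS$ directly. In this subsection, $\bA$ is any matrix with $\lambda_{\min}(\bP)\ge\nu^{-1}$, and $\sigma\ge0$. Set
\begin{equation}\label{eq:e}
\be_\ell=\bP^{-1}\left(\bz_\ell-\sigma^2\diag(\bM)\right).
\end{equation}
Given $(\bA,\bT)$, the vector $\bA^\sT\by_\ell$ is Gaussian with covariance $\bR_\ell$. So $\bz_\ell$ has mean $\diag(\bR_\ell)=\sigma^2\diag(\bM)+\bP\bt_\ell$ and covariance $2\bR_\ell\odot\bR_\ell$. Since $\bm0\preceq\bR_\ell\preceq\norm{\bSigma_\ell}_2\bM$, the Schur product theorem gives $\bR_\ell\odot\bR_\ell\preceq\norm{\bSigma_\ell}_2^2\bP$. Therefore
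\begin{equation}\label{eq:moments}
\rE[\be_\ell\mid\bA,\bT]=\bt_\ell,\qquad
\cov(\be_\ell\mid\bA,\bT)=2\bP^{-1}(\bR_\ell\odot\bR_\ell)\bP^{-1}\preceq\tau^2\bI_n,
\end{equation}
where $\tau^2=2\nu\max_\ell\norm{\bSigma_\ell}_2^2$.

A \emph{pattern} of length $k$ is a map $\omega:J\to\{0,1\}$ with $J\subset[L]$ and $|J|=k$. Let $N(\omega)$ be the number of signatures that agree with $\omega$ on $J$. Eve estimates it by the integer $\widehat N(\omega)$ nearest to $X_\omega/d$, where
\begin{equation}\label{eq:count}
X_\omega=\sum_{i=1}^n\ \prod_{\ell\in J:\,\omega(\ell)=1}e_{i,\ell}\prod_{\ell\in J:\,\omega(\ell)=0}(1-e_{i,\ell}).
\end{equation}

\begin{proposition}[Exact counting]\label{prop:count}
For every pattern $\omega$ of length $k$ and every integer $j\ge2$,
\[
\bbP\left(\widehat N(\omega)\ne N(\omega)\mid\bA,\bT\right)\le\left(\frac{2\sqrt n}{d}\left(j^2(1+\tau^2)\right)^{k/2}\right)^j .
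\]
\end{proposition}
\begin{proof}
Condition on $(\bA,\bT)$. Let $\bv_\ell=\bt_\ell$ if $\omega(\ell)=1$, and $\bv_\ell=\one-\bt_\ell$ otherwise. Let $\bv=\bigodot_{\ell\in J}\bv_\ell$. The snapshots are independent, so $\rE X_\omega=\one^\sT\bv=dN(\omega)$. By~\eqref{eq:moments} and the Schur product theorem,
\[
\rE X_\omega^2\le\one^\sT\Big(\bigodot_{\ell\in J}\left(\bv_\ell\bv_\ell^\sT+\tau^2\bI_n\right)\Big)\one\le(\one^\sT\bv)^2+n(1+\tau^2)^k .
\]
Gaussian hypercontractivity~\cite[Theorem~5.10]{janson} states that a polynomial $X$ of degree at most $2k$ in Gaussian variables satisfies $(\rE|X|^j)^{1/j}\le(j-1)^k(\rE X^2)^{1/2}$. We apply it to $X_\omega-\rE X_\omega$ and use Markov's inequality at level $d/2$.
\end{proof}

\subsection{Reconstruction via Counting and Assignment}

Algorithm~\ref{alg} extends a pattern until a single unknown signature agrees with it, and then reads that signature entry by entry. Signatures already found are subtracted from the counts. Since the counts are exact integers, errors do not accumulate. The last step is an $n\times n$ assignment problem with $d$ copies of each signature. The total cost is $O(n^3+nL(m+r\log r))$ arithmetic operations.

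\begin{algorithm}[t]
\caption{Eavesdropping by Counting and Assignment}\label{alg}
\begin{algorithmic}[1]
\State Compute $\bz_\ell$ and $\be_\ell$ for all $\ell\in[L]$
\For{$q=1,\dots,r$}
  \State Let $N_q(\omega)$ denote $\widehat N(\omega)-\#\{q'<q:\widehat\bs_{q'}\text{ agrees with }\omega\}$
  \State $\omega\gets$ the empty pattern
  \While{$N_q(\omega)>1$}
    \State $\omega\gets$ an extension of $\omega$ by one entry with the smallest positive $N_q$
    \State Abort if there is none, or if the length of $\omega$ exceeds $\log_2r$
  \EndWhile
  \State $\widehat s_{q,\ell}\gets\omega(\ell)$ on the domain of $\omega$, and $\widehat s_{q,\ell}\gets N_q(\omega\cup\{\ell\mapsto1\})$ elsewhere
\EndFor
\State \Return a balanced map $\widehat\cB$ maximizing $\sum_{i,\ell}\widehat s_{\widehat\cB(i),\ell}\,z_{i,\ell}$
\end{algorithmic}
\end{algorithm}

The assignment uses the matched filter, whose signal-to-interference ratio is $1/(\sigma^2+\alpha)$. Accordingly, let $b^\circ=b(1/(\sigma^2+\alpha))$ and $L^\circ=\cL(b^\circ)$.

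\begin{theorem}[Polynomial-time recovery]\label{thm:poly}
Fix $\epsilon,\rho\in(0,\frac12)$. In the Gaussian regime, suppose that either $p\to0$ and $r\le n^{1/2-\rho}$, or $r\le n^{c_1}$ for a suitable $c_1=c_1(\sigma,\alpha)>0$. Then Algorithm~\ref{alg}, run on $L=\lceil(1+\epsilon)L^\circ\rceil$ snapshots, recovers $\cB$ w.h.p.
\end{theorem}

The proof is given in Appendix~\ref{app:poly}. We always have $L^\circ\asymp L^\star$. If $\beta\to\infty$, then $p\to0$ and $L^\circ=L^\star$. In that case, for $r\le n^{1/2-\rho}$, Algorithm~\ref{alg} attains the threshold of Theorem~\ref{thm:main} with its exact constant.

\subsection{Vulnerability under Vanishing Noise}

For small $p$, it takes about $p^{-1}\log r$ transmissions until every block has been used once. When the noise vanishes, the key lasts no longer than this.

\begin{corollary}[Vanishing noise]\label{cor:noiseless}
Fix $\epsilon,\rho\in(0,\frac12)$. In the Gaussian regime, let $\beta\to\infty$, $r\ge n^\rho$, and $\sigma\to0$, where $\sigma=0$ is allowed. If $L\le(1-\epsilon)p^{-1}\log r$, every estimator fails w.h.p. If $L\ge(1+\epsilon)p^{-1}\log r$, Eve recovers $\cB$ w.h.p., and she does so in polynomial time when $r\le n^{1/2-\rho}$.
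\end{corollary}
\begin{proof}
Recall that $p\to0$. In the first case, each block is never active with probability $(1-p)^L\ge r^{-1+\epsilon/2}$, independently of the others. So w.h.p.\ at least two blocks are never active. Given the snapshots, the signatures, and the other blocks, the partition of their union is uniform. It is guessed with probability at most $2/\binom{2d}{d}$.

In the second case, Eve adds noise to reach a fixed level $\sigma'>0$. With $a=b(1/\sigma'^2)$, for all $\theta\in(0,1]$,
\[
\cL(a)\le\frac{(1+\theta/\rho)\log r}{p(1-p)(1-e^{-2\theta a})}.
\]
Choosing first $\theta$ and then $\sigma'$ small makes this at most $(1+\epsilon/3)p^{-1}\log r$ for large $n$. Theorems~\ref{thm:main} and~\ref{thm:poly} then apply with $\epsilon/3$.
\end{proof}

\subsection{Estimation over a Deterministic Coherent Channel}

We finally leave the Gaussian regime for the non-asymptotic setting of~\cite[Proposition~9]{source}, with arbitrary $d$ and $\sigma\ge0$. That result involves the matrix
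\[
\bE_\cB(i,j)=\sum_{k\ne k':\,\cB(k)=\cB(k')}\bM(i,k)\bM(i,k')\bM(j,k)\bM(j,k').
\]
Its proof uses coherence to ensure $\lambda_{\min}(\bP)\ge\nu^{-1}$ and $\nu^2\norm{\bE_\cB-g\bI_n}_2<\sqrt{2d}/32$ for a known scalar $g$. These two conditions are enough for a smaller sample size.

\begin{proposition}[Coherent channels]\label{prop:coherent}
Suppose that $\lambda_{\min}(\bP)\ge\nu^{-1}$ and $\nu^2\norm{\bE_\cB-g\bI_n}_2\le\sqrt d/10$ for a known $g$. There are an absolute constant $C$ and a polynomial-time estimator that recovers $\cB$ with probability at least $1-\epsilon$ whenever
\begin{equation}\label{eq:coherent}
L\ge C\nu^2\left(\frac{\norm{\bA}_2^8}{p}+\frac{\sigma^8}{p^2}\right)\log\frac n\epsilon .
\end{equation}
\end{proposition}
\begin{proof}
We drop the index $\ell$ and now also average over the activations. We have $\bR=\sigma^2\bM+\bM\diag(\bt)\bM$ and $\cov(\bt)=p(1-p)\bB$. With $\overline\bR=\sigma^2\bM+p\bM^2$, this gives
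\[
\rE[\bR\odot\bR]=\overline\bR\odot\overline\bR+p(1-p)(\bP^2+\bE_\cB).
\]
By~\eqref{eq:moments} and the law of total covariance, $\cov(\be)$ is the sum of a known matrix and $p(1-p)(\bB+\bDelta)$. Here $\bDelta=2\bP^{-1}(\bE_\cB-g\bI_n)\bP^{-1}$ satisfies $\norm{\bDelta}_2\le\sqrt d/5$.

Let $\bQ_i=\sum_k\bP^{-1}(i,k)\ba_k\ba_k^\sT$, so that $\norm{\bQ_i}_\sF^2=\bP^{-1}(i,i)\le\nu$. Given $\bt$, the variable $e_i-t_i$ is the quadratic form $\by^\sT\bQ_i\by$ minus its mean. Its variance is
\[
2\tr\left((\bQ_i\bSigma)^2\right)\le2\tr(\bQ_i^2\bSigma^2)\le2\sqrt{\nu\tr(\bQ_i^2\bSigma^4)}.
\]
Moreover, $\bSigma^4\preceq8\sigma^8\bI_m+8\norm{\bA}_2^6\bA\diag(\bt)\bA^\sT$. Hypercontractivity now gives $\rE(e_i-t_i)^4\le C\kappa$, where $\kappa=\nu^2(\sigma^8+p\norm{\bA}_2^8)$. Since $\nu^{-1}\le\bP(i,i)\le\norm{\bA}_2^4$, we also have $\rE(t_i-p)^4\le p\le\kappa$. Each product $(e_i-p)(e_j-p)$ therefore has variance at most $C\kappa$.

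Split the snapshots into order $\log(n/\epsilon)$ groups and take the median of the group averages of each product. By the Chebyshev and Hoeffding inequalities, under~\eqref{eq:coherent} this estimates all entries of $\bB+\bDelta$ within $\frac16$, with probability at least $1-\epsilon$. Threshold the estimates at $\frac12$. An entry of $\bB$ can be wrong only if $|\bDelta(i,j)|\ge\frac13$, which happens at most $9d/25$ times per row. Hence two rows of the result are at Hamming distance less than $d$ exactly when their indices lie in the same block.
\end{proof}

With bounded coherence parameters, $\norm{\bA}_2^2=O(n/m)$. For fixed $\sigma>0$ and $\epsilon=1/n$, condition~\eqref{eq:coherent} then improves on~\eqref{eq:old} by a factor of order at least $d\log n$. For $\sigma=0$, it replaces the factor $d\log^3n$ of~\cite[Proposition~9]{source} by $1/p$. Order $1/p$ snapshots are always necessary, since two blocks that were never active cannot be told apart.

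\section{Conclusions and Future Work}\label{sec:conclusion}

In the Gaussian regime, a secret block structure resists exact recovery for order $p^{-1}\log n$ transmissions, and longer blocks do not increase this order. With diverging redundancy the transition occurs at $L^\star$, and for $r\le n^{1/2-\rho}$ an efficient eavesdropper reaches it.

Three questions are left open. When $\beta$ is bounded and $r>n^{c_0}$, we know the lifespan only up to a constant factor. When $r\ge\sqrt n$, we do not know whether $L^\star$ can be reached in polynomial time. Finally, our converse concerns exact recovery, which is the criterion of~\cite{source}. It does not prevent Eve from learning most of the key earlier, and the threshold for partial recovery remains to be found.

\appendices

\section{Proof of Theorem~\ref{thm:main}, Part 1)}\label{app:converse}

We may take $L=\lfloor(1-\epsilon)L^\star\rfloor$. For each $q$, reveal to Eve the signature $\bs_q$ and one uniformly chosen element of block $q$. The partition now determines the map $\cB$. The posterior of $\cB$ is proportional to the likelihood on the balanced maps that are consistent with the revealed elements. The optimal estimator thus fails whenever exchanging the labels of two unrevealed coordinates strictly increases the likelihood. We condition on $\cB$ and on the revealed elements, and show that such an exchange exists w.h.p.

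\paragraph{Effect of an exchange}
Let $\xi_{i,\ell}=\ba_i^\sT\bSigma_\ell^{-1}\by_\ell/\sqrt{\bGamma_\ell(i,i)}$. Given $(\bA,\bT)$, these variables are jointly Gaussian, standard, and independent across snapshots. On the event of Lemma~\ref{lem:typical}, their correlations within a snapshot are $O(\sqrt{\log(n)/m})$. Outside this event we redefine them as independent standard Gaussian variables, which changes probabilities by $o(1)$.

Exchanging $i$ and $j$ affects only the snapshots with $t_{i,\ell}\ne t_{j,\ell}$. Suppose that $t_{i,\ell}=1$ and $t_{j,\ell}=0$. Put $\bV=[\ba_i,\ba_j]$, $\bm J=\diag(-1,1)$, $\bG=\bV^\sT\bSigma_\ell^{-1}\bV$, and $\bu=\bV^\sT\bSigma_\ell^{-1}\by_\ell$. The covariance becomes $\bSigma_\ell+\bV\bm J\bV^\sT$. By the Woodbury identity and Lemma~\ref{lem:typical}, the log-likelihood changes by
\begin{equation}\label{eq:llr}
-\tfrac12\log\det(\bI_2+\bm J\bG)+\tfrac12\bu^\sT(\bm J+\bG)^{-1}\bu
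=\frac\gamma2\left(\frac{\xi_{j,\ell}^2}{1+\gamma}-\xi_{i,\ell}^2\right)+o(1)\left(1+\xi_{i,\ell}^2+\xi_{j,\ell}^2\right),
\end{equation}
uniformly in $i,j,\ell$. We write $\lambda_\ell$ for the main term, with $i$ and $j$ interchanged when $j$ is the active coordinate.

\paragraph{A tilted law}
Let $v_1=\frac2{2+\gamma}$ and $v_0\in\big(\frac{2(1+\gamma)}{2+\gamma},2\big)$. Define $a$ by
\[
2a=\tfrac12\left(v_0+v_1-2-\log(v_0v_1)\right).
\]
This is the sum of the Kullback--Leibler divergences of $\cN(0,v_0)$ and $\cN(0,v_1)$ from $\cN(0,1)$. As $v_0$ decreases to the left end of its interval, $a$ decreases to $b^\star$. By~\eqref{eq:Lbounds}, we can fix $v_0$ so that $L\le(1-2\epsilon')\cL(a)$, where $\epsilon'=\epsilon/4$. Let $\theta$ attain the minimum defining $\cL(a)$, and let $\phi(x)=\Lambda(2ax)$.

We define two laws for a quadruple $(s,\xi,s',\xi')$. Under $\sP$, the components are independent, $s,s'$ are Bernoulli with parameter $p$, and $\xi,\xi'$ are standard Gaussian. Under $\sQ$,
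\[
\sQ(s,s')=\sP(s,s')\exp\left(\phi(\theta)-2\theta a\,\one\{s\ne s'\}\right).
\]
Given $(s,s')$, the variables $\xi,\xi'$ are independent centered Gaussians under $\sQ$. Their variances are $(1,1)$ if $s=s'$, and $(v_s,v_{s'})$ otherwise.

For $O=(o,o')\in\{0,1,2\}^2$, consider the marginal formed by the first $o$ components of $(s,\xi)$ and the first $o'$ components of $(s',\xi')$. Let $I_O$ and $\chi^2_O$ be the Kullback--Leibler and chi-square divergences of $\sQ$ from $\sP$ on this marginal. Set $N_O=n_on_{o'}$ with $(n_0,n_1,n_2)=(1,r,n)$. We claim that
\begin{equation}\label{eq:KL}
\cL(a)\,I_O\le\log N_O\qquad\text{for all }O.
\end{equation}
Since $\phi'(\theta)=2a\,\sQ(s\ne s')$, we have $I_{11}=\phi(\theta)-\theta\phi'(\theta)$ and $I_{22}=I_{11}+\phi'(\theta)$. The function $x\mapsto\cL(a)\phi(x)-2\log(rd^x)$ is nonpositive on $(0,1]$ and vanishes at $\theta$. So $\cL(a)\phi'(\theta)\ge2\log d$, with equality if $\theta<1$. This gives $\cL(a)I_{11}\le2\log r$ and $\cL(a)I_{22}=2\log n$. By symmetry and the chain rule, $I_{21}=I_{12}=\frac12(I_{11}+I_{22})$. Divergence from a product law is superadditive, so $I_{10}=I_{01}\le\frac12I_{11}$ and $I_{20}=I_{02}\le\frac12I_{22}$. This proves~\eqref{eq:KL}.

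\paragraph{Typical events}
Consider $L$ independent quadruples. Let $\varrho_O$ be the likelihood ratio of $\sQ^L$ to $\sP^L$ on the marginal $O$, and let $\cE_O=\{\varrho_O\le N_O^{1-\epsilon'}\}$. The event $\cE_{00}$ is certain. Under $\sQ^L$, the mean of $\log\varrho_O$ is at most $(1-2\epsilon')\log N_O$ by~\eqref{eq:KL}. Its variance is at most $L\chi_O^2$, because $x\log^2x\le(x-1)^2$.

We have $\chi_O^2\le\chi_{22}^2=O(p)$. Indeed, the likelihood ratio of one quadruple is $1+O(p)$ when $s=s'$, and it has a bounded conditional second moment when $s\ne s'$, as $v_0,v_1<2$. If $o,o'\le1$, we also have $\chi_O^2\le\chi_{11}^2\le4I_{11}$. This holds because the likelihood ratio of $(s,s')$ is at most $2$, and $(x-1)^2\le4(x\log x-x+1)$ on $[0,2]$. In all cases $L\chi_O^2=O(\log N_O)$. Since $r\to\infty$, Chebyshev's inequality gives $\sQ^L(\cE_O)\to1$.

Let $\Omega=\{\ell:s_\ell\ne s'_\ell\}$, and let $\cG$ be the event
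\begin{equation}\label{eq:G}
\sum_{\ell\in\Omega}\left(1+\xi_\ell^2+\xi_\ell'^2\right)\le C\log n
\qquad\text{and}\qquad\sum_{\ell\in\Omega}\lambda_\ell\ge c\log n .
\end{equation}
We have $L\,\sQ(s\ne s')\asymp\log n$. Given $\ell\in\Omega$, the mean of $\lambda_\ell$ under $\sQ$ is $\frac\gamma2(\frac{v_0}{1+\gamma}-v_1)>0$. Both sums thus have positive means of order $\log n$ and variances $O(\log n)$. For suitable constants, $\sQ^L(\cG)\to1$.

\paragraph{Removing the correlations}
Let $\rE_0$ denote expectation when the $\xi_{i,\ell}$ are i.i.d.\ standard Gaussian and independent of $\cS$. Call a function $F(\cS,\xi)\ge0$ \emph{local} if, for each value of $\cS$, there is a set of $O(\log n)$ snapshots with two properties:
\begin{itemize}
\item outside the set, $F$ involves at most one variable $\xi_{i,\ell}$ per snapshot;
\item inside the set, $F$ involves at most four variables per snapshot, and it vanishes unless the sum of all their squares is $O(\log n)$.
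\end{itemize}
A centered Gaussian vector of dimension at most four, with unit variances and correlations $O(\eta)$, has density $\exp(O(\eta)(1+\norm{\bm x}_2^2))$ relative to the standard one when $\eta$ is small. Conditioning on $(\bA,\bT)$, we obtain for local $F$
\begin{equation}\label{eq:transfer}
\rE F=\exp\left(O\Big(\sqrt{\log^3(n)/m}\Big)\right)\rE_0F=(1+o(1))\,\rE_0F .
\end{equation}

\paragraph{Second moment}
Take two disjoint groups of $\lfloor r/2\rfloor$ blocks. Let $i$ and $j$ range over the unrevealed coordinates of the first and second group, respectively. Under $\rE_0$, the sequence $(t_{i,\ell},\xi_{i,\ell},t_{j,\ell},\xi_{j,\ell})_{\ell\in[L]}$ has law $\sP^L$. On this sequence, evaluate
\[
W_{ij}=\varrho_{22}\,\one_\cG\prod_O\one_{\cE_O}\qquad\text{and}\qquad W^O_{ij}=\varrho_{22}\,\one_\cG\,\one_{\cE_O}\ge W_{ij}.
\]
Let $\overline W$ be the average of $W_{ij}$ over all pairs.

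Outside $\Omega$, the ratio $\varrho_{20}$ involves only the Gaussian variables of $i$, and $\varrho_{02}$ only those of $j$. The other ratios and $\cG$ involve no Gaussian variable outside $\Omega$. So $\varrho_{22}\one_\cG$ and each $\varrho_{22}\one_\cG\one_{\cE_O^c}$ are local, and~\eqref{eq:transfer} gives
\[
\rE\overline W\ge(1-o(1))\,\sQ^L(\cG)-2\sum_O\sQ^L(\cE_O^c)=1-o(1).
\]

We assign an overlap $O=(o,o')$ to any two pairs $(i,j)$ and $(i',j')$. Set $o=2$ if $i=i'$, set $o=1$ if $i\ne i'$ lie in the same block, and set $o=0$ otherwise. Define $o'$ in the same way from $j,j'$. The overlap $O$ occurs for a fraction $O(1/N_O)$ of the choices. For this overlap, $W^O_{ij}W^O_{i'j'}$ is local, with the union of the two sets $\Omega$. Under $\rE_0$, its two factors are independent given the shared marginal $O$, and each has conditional mean at most $\varrho_O\one_{\cE_O}$. Therefore
\[
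\rE[W_{ij}W_{i'j'}]\le(1+o(1))\,\rE_0\left[\varrho_O^2\one_{\cE_O}\right]\le(1+o(1))\,N_O^{1-\epsilon'} .
\]
Summing over the overlaps gives $\rE\overline W^2\le1+o(1)+C\sum_{O\ne(0,0)}N_O^{-\epsilon'}=1+o(1)$. Hence $\bbP(\overline W>0)\ge(\rE\overline W)^2/\rE\overline W^2\to1$.

So w.h.p.\ some pair satisfies~\eqref{eq:G}. By~\eqref{eq:llr}, exchanging it increases the log-likelihood by at least $(c-o(1))\log n>0$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

In the case $r\le n^{c_1}$, we take $c_1\le\frac14$ and $\rho=\frac14$. In both cases we then have $m\ge d\ge n^{1/2+\rho}$ for large $n$. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:P}
If $m\ge n^{1/2+\rho}$, then $\lambda_{\min}(\bP)\ge\frac12$ w.h.p.
\end{lemma}

Choose $a<b^\circ$ and $\zeta>0$ with $(1+\epsilon)a/b^\circ=1+2\zeta$. By~\eqref{eq:Lbounds} and Lemma~\ref{lem:sep}, $\cS$ is $(a,\zeta)$-separated w.h.p. We work on this event and on those of Lemmas~\ref{lem:typical} and~\ref{lem:P}, all of which depend only on $(\bA,\bT)$. There, $\tau\le\tau_0$ for a constant $\tau_0(\sigma,\alpha)$. Set
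\[
j=\lceil10/\rho\rceil,\qquad c_2=\rho/\log\left(j^2(1+\tau_0^2)\right).
\]
By Proposition~\ref{prop:count}, a given pattern of length at most $c_2\log n$ is miscounted with conditional probability $O(n^{-5})$.

\paragraph{Recovery of the signatures}
Consider the \emph{ideal run} of the algorithm, in which $\widehat N$ is replaced by $N$. Ties are broken by a fixed rule, so this run depends only on $\cS$. The signatures are distinct. While $N_q(\omega)>1$, some position therefore splits the remaining signatures that agree with $\omega$, and the next extension at least halves $N_q$. So the ideal run lists $\cS$ without aborting. It queries $O(rL\log r)=O(n^4)$ patterns, each of length at most $\log_2r+1$.

If all these patterns have length at most $c_2\log n$, a union bound shows that the actual run equals the ideal one w.h.p. This is the case for $r\le n^{c_1}$ with $c_1$ small enough.

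We now bound the lengths when $p\to0$. By the Chernoff bound, w.h.p.\ every signature has at most $C\log n$ ones. Fix a constant $H>C$ and let $u=\lceil\log^2n\rceil$. The probability that some $u$ signatures are supported in a common set of at most $H\log n$ positions is at most
\begin{equation}\label{eq:spread}
L^{H\log n}\left(r(1-p)^{L-H\log n}\right)^u .
\end{equation}
Since $\Lambda\le-2\log(1-p)$, we have $r(1-p)^{L^\circ}\le1$. Also, $pL^\circ\ge c\log n$ and $pH\log n=o(\log n)$. The term in parentheses is thus at most $n^{-c'}$ for some $c'>0$, and~\eqref{eq:spread} is at most $\exp(O(\log^2n)-c'\log^3n)=o(1)$.

So w.h.p.\ any $N\ge u$ signatures cover more than $H\log n$ positions, with at most $CN\log n$ ones in total. Some position then carries a one in at least one and at most $CN/H$ of them. Consequently, each extension divides $N_q$ by at least $H/C$ as long as $N_q\ge u$. All queried patterns have length at most
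\[
\frac{\log r}{\log(H/C)}+\log_2u+2,
\]
which is below $c_2\log n$ if $H$ is large enough.

\paragraph{Exactness of the assignment}
It suffices to show that the last step succeeds w.h.p.\ when it is given the true $\cS$. Let $v=\sigma^2+\alpha$, let $f_t$ be the density of $\cN(0,v+t)$, and let $u_{i,\ell}=\ba_i^\sT\by_\ell$. Define the \emph{gain} of the arc $(i,q')$ as
\[
\sum_\ell\log\frac{f_{s_{q',\ell}}(u_{i,\ell})}{f_{t_{i,\ell}}(u_{i,\ell})}.
\]
The quantity $\log(f_1/f_0)(u_{i,\ell})$ is an increasing affine function of $z_{i,\ell}$, and all matrices in $\cO(\cS)$ have the same number of ones. So the algorithm returns a balanced map whose arcs have maximal total gain. If this map differs from $\cB$, some simple cycle has nonnegative gain.

Let $k_0=\lceil2/\zeta\rceil$. By averaging over the starting point, a cycle longer than $k_0$ with nonnegative gain contains $k_0$ consecutive arcs with nonnegative gain. It is therefore enough to exclude simple cycles of length at most $k_0$ and simple paths of length $k_0$.

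Fix such a cycle or path. Its arcs involve distinct coordinates. Let $J_\ell$ be the set of those coordinates whose arc changes their activity at time $\ell$. By Markov's inequality, the gain is nonnegative with conditional probability at most
\[
\prod_\ell\rE\Bigg[\prod_{i\in J_\ell}\sqrt{\frac{f_{1-t_{i,\ell}}(u_{i,\ell})}{f_{t_{i,\ell}}(u_{i,\ell})}}\ \Bigg|\ \bA,\bT\Bigg].
\]
If $(u_{i,\ell})_{i\in J_\ell}$ had covariance $\diag(v+t_{i,\ell})$, the $\ell$th factor would equal $e^{-b^\circ|J_\ell|}$. This factor is a Gaussian integral of the exponential of a quadratic polynomial, so it is finite and continuous in the covariance near that point. Since $|J_\ell|\le k_0$, \eqref{eq:typ2} and~\eqref{eq:typ3} show that it is at most $e^{-a|J_\ell|}$ for large $n$, uniformly. The product is thus at most the weight of the cycle or path. By~\eqref{eq:cycles}, the error probability is at most $\sum_{k\ge2}n^{-k\zeta}+rn^{-k_0\zeta}=o(1)$. \qed

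\section{Proofs of the Technical Lemmas}\label{app:lemmas}

We use Gaussian concentration~\cite[Theorem~5.6]{blm}: a $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\lambda^2)}$. Its application to spectral statistics follows~\cite{gz}. For matrices, Lipschitz constants refer to the Frobenius norm.

\subsection{Proof of Lemma~\ref{lem:typical}}

The variable $|U_\ell|/d$ is binomial with mean $O(m/d)$. For fixed $\eta>0$, Bernstein's inequality gives $\bbP(||U_\ell|-pn|>\eta m)\le2e^{-cm/d}$. Since $\log L=o(m/d)$, the first bound in~\eqref{eq:typ1} holds w.h.p.\ if $\eta_n$ tends to zero slowly enough. We condition on such a $\bT$, so that $|U_\ell|/m\to\alpha$ uniformly.

The submatrix of $\bA$ with columns in $U_\ell$ has norm at most $2+\sqrt{|U_\ell|/m}$, except with probability $2e^{-m/2}$~\cite[Corollary~5.35]{vershynin}. This bounds $\norm{\bSigma_\ell}_2$. A chi-square tail bound gives $\frac1m\tr\bSigma_\ell=\sigma^2+\alpha+o(1)$ for all $\ell$. By the Marchenko--Pastur law, the mean of $\frac1m\tr\bSigma_\ell^{-1}$ tends to the solution $\gamma$ of~\eqref{eq:gamma}; see~\cite{th}. For $\alpha=0$, this is immediate because $\bSigma_\ell-\sigma^2\bI_m$ has rank $o(m)$. This normalized trace is an $O(1/m)$-Lipschitz function of $\sqrt m\bA$, so Gaussian concentration completes~\eqref{eq:typ1}.

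Fix $\ell$ and $i\ne j$. Let $\bV=[\ba_i,\ba_j]$ and $\bSigma_0=\bSigma(U_\ell\setminus\{i,j\})$, which are independent. For $k\in\{-1,0,1\}$, the Hanson--Wright inequality~\cite{rv} gives
\[
\bG_k:=\bV^\sT\bSigma_0^k\bV=\tfrac1m\tr(\bSigma_0^k)\,\bI_2+O\left(\norm{\bSigma_0^k}_2\sqrt{\log(n)/m}\right),
\]
except with probability $n^{-5}$. So w.h.p.\ this holds for all $i,j,\ell$. We have $\sigma^2\bI_m\preceq\bSigma_0\preceq\bSigma_\ell$, and $\bSigma_\ell-\bSigma_0$ has rank at most two. Replacing $\bSigma_0$ by $\bSigma_\ell$ thus changes the normalized traces by $O(1/m)$. With $\bm D=\diag(t_{i,\ell},t_{j,\ell})$, we have
\[
\bV^\sT\bSigma_\ell^{-1}\bV=\left(\bG_{-1}^{-1}+\bm D\right)^{-1},\qquad
\bV^\sT\bSigma_\ell\bV=\bG_1+\bG_0\bm D\bG_0 .
\]
After enlarging $\eta_n$ if necessary, \eqref{eq:typ2} and~\eqref{eq:typ3} follow. \qed

\subsection{Proof of Lemma~\ref{lem:dist}}

We condition on a $\bT$ whose column supports are admissible. For centered Gaussian laws,
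\begin{equation}\label{eq:bhat}
D_\ell(U)=\tfrac12\log\det\frac{\bSigma_\ell+\bSigma(U)}2-\tfrac14\log\det\bSigma_\ell-\tfrac14\log\det\bSigma(U).
\end{equation}
On $m\times k$ matrices, the map $\bV\mapsto\log\det(\bI_m+\bV\bV^\sT)$ is $\sqrt{\min(k,m)}$-Lipschitz. Indeed, its gradient $2(\bI_m+\bV\bV^\sT)^{-1}\bV$ has singular values at most one.

\paragraph{Small differences}
Let $W=U\triangle U_\ell$ have size $1\le k\le\delta m$, where $\delta\le1$. Condition on $\bSigma_0=\bSigma(U_\ell\setminus W)$, which is independent of the submatrix $\bA_W$. Set $\bV=\bSigma_0^{-1/2}\bA_W$ and $g=\frac1m\tr\bSigma_0^{-1}$. Split $\bV=[\bV_1,\bV_2]$ according to $U_\ell\setminus U$ and $U\setminus U_\ell$. Then~\eqref{eq:bhat} equals
\[
F(\bV)=\tfrac12\log\det\left(\bI_m+\tfrac12\bV\bV^\sT\right)-\tfrac14\sum_{j=1}^2\log\det\left(\bI_m+\bV_j\bV_j^\sT\right).
\]
The function $F$ is $\sqrt k$-Lipschitz, and it equals $kb(g)$ whenever $\bV^\sT\bV=g\bI_k$. Replacing the singular values of $\bV$ by $\sqrt g$ produces such a matrix, at distance at most $\norm{\bV^\sT\bV-g\bI_k}_\sF/\sqrt g$ from $\bV$. The columns of $\bV$ are i.i.d.\ $\cN(\bm0,\bSigma_0^{-1}/m)$, so
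\[
\rE\norm{\bV^\sT\bV-g\bI_k}_\sF^2=\frac{k(k+1)\tr\bSigma_0^{-2}}{m^2}\le\frac{2k^2}{m\sigma^4}.
\]
Hence $\rE F\ge k\big(b(g)-\sigma^{-2}\sqrt{2\delta/g}\big)$.

As a function of $\sqrt m\bA_W$, $F$ is $\sigma^{-1}\sqrt{k/m}$-Lipschitz. For fixed $\eta>0$, it falls below $\rE F-\eta k$ with probability at most $2e^{-\eta^2\sigma^2km/2}$. There are at most $Ln^k$ pairs $(\ell,W)$ for each $k$, and $\log n=o(m)$. So w.h.p.\ this happens for no pair and no $k$. Finally, $\bSigma_0\preceq\bSigma_\ell$ and~\eqref{eq:typ1} give $g\ge\gamma-\eta_n$ for all pairs. Choosing $\delta$ and $\eta$ small proves part 1).

\paragraph{Large differences}
Let $\delta$ correspond to $a'=b^\star/2$ in part 1). Admissible sets have $k\le(2\alpha+1)m$ for large $n$. It thus suffices to show that $D_\ell(U)\ge b^\star\delta m/5$ for admissible $U$ with $k>\delta m$.

By~\eqref{eq:bhat}, $D_\ell(U)$ is a $\sigma^{-1}$-Lipschitz function of $\sqrt m\bA$. There are $e^{O(m\log n)}$ pairs $(\ell,U)$ with $U$ admissible. So w.h.p., for all of them,
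\begin{equation}\label{eq:conc}
|D_\ell(U)-\rE D_\ell(U)|=O\big(\sqrt{m\log n}\big)=o(m).
\end{equation}
For $\bv\in[0,1]^n$, let $\Psi(\bv)=\rE\log\det(\sigma^2\bI_m+\bA\diag(\bv)\bA^\sT)$. This function is concave and symmetric, and its partial derivatives lie in $[0,\sigma^{-2}]$. By adding or removing $o(m)$ elements of $U$, we may therefore assume $|U|=|U_\ell|$, while changing $k$ and $\rE D_\ell(U)$ by $o(m)$. Then, with $\bu$ the indicator vector of $U$,
\[
\rE D_\ell(U)=\tfrac12\Psi\left(\tfrac12(\bt_\ell+\bu)\right)-\tfrac12\Psi(\bt_\ell).
\]
For a given $\ell$, this depends only on the even number $k$. Increasing $k$ by two replaces a pair of entries $(1,0)$ of the first argument by $(\frac12,\frac12)$. By concavity and symmetry, this does not decrease $\Psi$. So $\rE D_\ell(U)$ is at least its value at $k=2\lfloor\delta m/4\rfloor$. By part 1) and~\eqref{eq:conc}, that value is at least $b^\star\delta m/4-o(m)$. One more application of~\eqref{eq:conc} proves part 2). \qed

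\subsection{Proof of Lemma~\ref{lem:P}}

We use~\cite[Theorem~5.62]{vershynin} in the following form. Let $\bG$ be the Gram matrix of $n$ independent random unit vectors in a Euclidean space of dimension $N\ge n$, each with second moment matrix $\bI_N/N$. Then, for an absolute constant $C$,
\[
\rE\norm{\bG-\bI_n}_2\le C\Big(\log(n)\,\rE\max_i\sum_{j\ne i}\bG(i,j)^2\Big)^{1/2}.
\]
Let $\bu_i=\ba_i/\norm{\ba_i}_2$ and $\bX_i=(1-\frac1m)^{-1/2}(\bu_i\bu_i^\sT-\frac1m\bI_m)$. These are independent unit vectors in the space of traceless symmetric matrices, whose dimension is $N=(m+2)(m-1)/2\ge n$. Every $\bX$ in this space satisfies $\rE(\bu_i^\sT\bX\bu_i)^2=2\norm{\bX}_\sF^2/(m(m+2))$, so the second moment condition holds.

Here $\bG(i,j)=((\bu_i^\sT\bu_j)^2-\frac1m)/(1-\frac1m)$. The variables $\sqrt m\,\bu_i^\sT\bu_j$ with $i\neq j$ are sub-Gaussian with an absolute constant, so $\rE\max_{i\ne j}\bG(i,j)^2=O(m^{-2}\log^2n)$. Therefore $\rE\norm{\bG-\bI_n}_2=O(\sqrt{n\log^3n}/m)=o(1)$. Finally,
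\[
\bP=\bm D\left(\left(1-\tfrac1m\right)\bG+\tfrac1m\one\one^\sT\right)\bm D,\qquad\bm D=\diag\left(\norm{\ba_i}_2^2\right),
\]
and $\norm{\bm D-\bI_n}_2=o(1)$ w.h.p. So $\lambda_{\min}(\bP)\ge1-o(1)$ w.h.p. \qed

\end{document}
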